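# Campaigning on Society Graphs: A Short Proof of Fixed-Parameter Tractability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Faliszewski, Gonen, Koutecký, and Talmon proved that bribery followed by majority diffusion on a society graph is fixed-parameter tractable in the number of candidates, for every ILP-expressible voting rule. Their proof simulates the diffusion inside an integer linear program. We give a short proof that avoids this simulation. Once we know, for every two sets of voter types, which set holds more voters, the whole diffusion is a fixed linear map, and this map can be read off from a single example. The argument covers the synchronous variant and both asynchronous variants, and it needs no bound on the number of diffusion steps. Its only external tool is Lenstra's algorithm, which the original proof also uses.

## 1 Introduction

Voters who are persuaded by a campaign go on to influence others. Faliszewski, Gonen, Koutecký, and Talmon [3] model this effect with *society graphs*, whose vertices are clusters of voters with the same preference order. A briber first changes some votes, subject to a budget. Then each cluster repeatedly adopts the majority opinion of its neighborhood, if there is one. Finally, a voting rule $\mathcal R$ selects the winners. The problem $\mathcal R$-BSG asks whether the briber can make a given candidate win.

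The main theorem of that paper [3, Theorem 2] states that synchronous $\mathcal R$-BSG is fixed-parameter tractable (FPT) in the number $m$ of candidates, whenever winning under $\mathcal R$ can be expressed by an integer linear program (ILP). Its proof first bounds the number of diffusion steps. It then introduces variables for every step and every pair of clusters, links them by nonlinear constraints, and linearizes these constraints using further variables and large constants. Each asynchronous variant requires an additional construction.

We replace all of this with one observation. Diffusion never splits a cluster, so at every moment each cluster is a union of initial clusters. Hence every majority test, however late it occurs, compares the *initial* sizes of two sets of clusters. We can guess the results of all such comparisons in advance. Each guess is a system of linear inequalities, and it determines where every voter ends up.

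This note makes two contributions.

1. We reprove the main theorem of [3], and its corollary for optimistic and pessimistic asynchronous diffusion, for all ILP-expressible rules. The argument consists of Lemma 1, Theorem 1, and Corollary 1. Our programs have no variables other than those describing the bribery and the voting rule.
2. We also cover the generalization to ILP-expressible diffusion processes [3, Theorem 3], whose parameters are the numbers of candidates, types, and steps. If the process uses the same update rule in every step, we show that the last parameter can be dropped.

The simplification has a price: we solve many small programs in place of one large program. We bound their number in Proposition 1, but we make no claim about practical performance.

Section 2 reviews earlier work and Section 3 recalls the model. Section 4 contains the lemma and Section 5 derives the algorithm. We turn to generalizations in Section 6 and to open questions in Section 7.

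## 2 Related Work

### 2.1 Diffusion in Social Networks

Bredereck and Elkind [1] and Wilder and Vorobeychik [11] study the manipulation of diffusion in networks of individual voters. The model that we use, with clusters as vertices, is due to Faliszewski et al. [3]. Our comparisons and theorem numbers refer to the arXiv version of their paper.

The only other approach to this model that we know of is that of Koutecký and Talmon [6]. They express campaigns, including ones with diffusion and several bribers, in Presburger arithmetic. Their algorithm performs quantifier elimination and then integer programming in fixed dimension, and it treats the largest coefficient of the formula as a parameter. We need neither quantifier elimination nor small coefficients.

### 2.2 Bribery in Elections

Splitting a bribery problem into boundedly many cases, each solved by Lenstra's algorithm [8], is a standard method; see, e.g., Dorn and Schlotter [2]. Our bribery variables are standard too, and we take them from [3], which follows Knop et al. [5].

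The closest precedent for our proof is the work of Yang [14]; Xia [12] obtained similar results independently. It concerns the generalized scoring rules of Xia and Conitzer [13], also known as hyperplane rules [9]. Under such a rule, the winner depends only on comparisons among certain linear functions of the votes. Yang enumerates the results of these comparisons and solves one ILP for each, and we borrow this scheme.

These results do not treat diffusion. Moreover, an ILP-expressible rule need not be a generalized scoring rule (it may depend on parities, for example). What we add is that one family of comparisons controls the entire diffusion, in every order of updates, and that it determines linear maps that can be substituted into any ILP-expressible rule.

### 2.3 Other Related Work

The orderings of subsets that we call patterns are known as additively representable comparative probability orders [7]. Proposition 1, which serves only to improve the running time, adapts the classic determinant bound on the weights of threshold functions [10].

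## 3 Formal Model and Combinatorial Problem

We recall the model of [3] in a notation that suits the proof. We write $[t]=\{1,\dots,t\}$ and $\mathbb N=\{0,1,2,\dots\}$.

### 3.1 Voter Types and Society Graphs

An election has $m$ candidates and $n$ voters. The *type* of a voter is her ranking of the candidates, and we identify the types with $[\tau]$, where $\tau=m!$. A *society* is a vector $\mathbf x\in\mathbb N^\tau$, where $x_i$ is the number of voters of type $i$. A voting rule $\mathcal R$ maps each society to a set of winners.

The *society graph* has the types as vertices, weighted by the society. Two types are adjacent if they differ by one swap of consecutive candidates, and $N[v]$ denotes the closed neighborhood of $v$. As in the proof in [3], types absent from the input are included with weight zero.

For $A\subseteq[\tau]$, let $\mathbf x(A)=\sum_{i\in A}x_i$. For a map $g\colon[\tau]\to[\tau]$, let $g\mathbf x$ be the society obtained by giving all voters of type $i$ the type $g(i)$, for every $i$. Thus

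$$(g\mathbf x)(A)=\mathbf x\big(g^{-1}(A)\big)\qquad\text{for all }A\subseteq[\tau].\tag{1}$$

The map $\mathbf x\mapsto g\mathbf x$ is linear and preserves the number of voters, and $f(g\mathbf x)=(f\circ g)\mathbf x$.

### 3.2 Diffusion of Preferences

Each diffusion step has a set of *active* types. In the *synchronous* process all types are active. In the *asynchronous* process one arbitrarily chosen type is active.

A step turns the society $\mathbf x$ into $f\mathbf x$, where the *step map* $f$ is defined as follows. If $v$ is active and has a neighbor $u$ with

$$\mathbf x(\{u\})>\mathbf x\big(N[v]\setminus\{u\}\big),\tag{2}$$

then $f(v)=u$ (there is at most one such $u$). Otherwise $f(v)=v$. A society is *stable* if no step changes it.

Fix one of the two processes. A *run* from $\mathbf x$ is a finite, possibly empty, sequence of steps starting at $\mathbf x$. The *map of the run* is the composition of its step maps. Let $H(\mathbf x)$ be the set of maps of those runs from $\mathbf x$ that end in a stable society. The *outcomes* of $\mathbf x$ are the stable societies reachable from it, that is, the societies $g\mathbf x$ with $g\in H(\mathbf x)$.

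### 3.3 Bribery in Society Graphs

The briber can shift a preferred candidate $p$ upward in any vote, at a cost of one per position. Let $F$ be the set of pairs of types $(i,j)$ such that $j$ arises from $i$ by shifting $p$ up by some number $c_{ij}\ge0$ of positions. Note that $|F|\le m\tau$.

A *bribery* of a society $\mathbf w$ within budget $b$ is an integer vector $\beta=(\beta_{ij})_{(i,j)\in F}$ such that

$$\beta\ge 0,\qquad \sum_{j}\beta_{ij}=w_i\quad\text{for all }i\in[\tau],\qquad\sum_{i,j}c_{ij}\beta_{ij}\le b.\tag{3}$$

Here $\beta_{ij}$ counts the voters moved from type $i$ to type $j$. The bribed society $\mathbf x^\beta$ has entries $x^\beta_j=\sum_i\beta_{ij}$, which are linear in $\beta$.

> **$\mathcal R$-Bribery in Society Graphs ($\mathcal R$-BSG)**
>
> **Input:** A society graph with weights $\mathbf w$, a candidate $p$, and a budget $b$, with numbers written in binary.
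>
> **Question:** Is there a bribery $\beta$ within budget $b$ such that $p$ is an $\mathcal R$-winner in some outcome of $\mathbf x^\beta$?

With the synchronous process, which is deterministic, this is *synchronous* $\mathcal R$-BSG. With the asynchronous process, it is the *optimistic* variant. The *pessimistic* variant asks that $p$ win in every asynchronous outcome of $\mathbf x^\beta$.

## 4 Patterns and Diffusion

The *pattern* of a society records which sets of types outweigh which:

$$P(\mathbf x)=\{(A,B): A,B\subseteq[\tau],\ \mathbf x(A)>\mathbf x(B)\}.$$

For any set $P$ of pairs of subsets of $[\tau]$, a society $\mathbf x$ has pattern $P$ exactly if it satisfies the linear system

$$\mathbf x(A)-\mathbf x(B)\ge1\ \ \text{for }(A,B)\in P,\qquad \mathbf x(A)-\mathbf x(B)\le0\ \ \text{for }(A,B)\notin P.\tag{4}$$

**Lemma 1.** *For both the synchronous and the asynchronous process, if $P(\mathbf x)=P(\mathbf s)$, then $H(\mathbf x)=H(\mathbf s)$.*

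*Proof.* Perform one step on $\mathbf x$ and one on $\mathbf s$, with the same active types.

- The two steps have the same map $f$, because the pattern decides each test (2).
- The societies $f\mathbf x$ and $f\mathbf s$ again have equal patterns. Indeed, by (1), $(A,B)\in P(f\mathbf x)$ if and only if $(f^{-1}(A),f^{-1}(B))\in P(\mathbf x)$, and likewise for $\mathbf s$.
- We have $f\mathbf x=\mathbf x$ if and only if $f\mathbf s=\mathbf s$, because the pattern decides each equality $\mathbf x(f^{-1}(\{v\}))=\mathbf x(\{v\})$.

By the first two points and induction, any sequence of active sets gives runs from $\mathbf x$ and from $\mathbf s$ that have the same map and end in societies with equal patterns. By the third point, applied to these final societies, one is stable if and only if the other is. ∎

**Example 1.** For three candidates, the society graph is a cycle on the types $1,\dots,6$. Take the society $\mathbf x=(21,10,10,21,42,42)$ from [3, Example 1], and let $\mathbf s=(3,1,1,3,6,6)$. Both have the form $(\lambda,\mu,\mu,\lambda,2\lambda,2\lambda)$ with $\lambda>2\mu>0$. A difference of two subset sums then equals $i\lambda+j\mu$ for integers $i,j$ with $|j|\le2$, so its sign depends only on $i$ and $j$. Hence $P(\mathbf x)=P(\mathbf s)$.

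Synchronous diffusion on $\mathbf s$ stabilizes after two steps, having sent types $3,4,5$ to type $5$ and types $1,2,6$ to type $6$. By the lemma, the outcome of $\mathbf x$ is $(0,0,0,0,73,73)$.

## 5 Complexity of Manipulating Society Graphs

### 5.1 Voting Rules and Integer Linear Programs

**Definition 1** ([3, Definition 1]). A rule $\mathcal R$ is *ILP-expressible* if, given the candidates, $p$, and $n$, one can compute in FPT time with respect to $m+\tau$ an integer matrix $W$ and an integer vector $\mathbf d$ such that, for every society $\mathbf x$ with $n$ voters,

$$p\in\mathcal R(\mathbf x)\iff\exists\,\mathbf y\in\mathbb Z^{\tau'}\colon\ W[\mathbf x,\mathbf y]\le\mathbf d.$$

Here $[\mathbf x,\mathbf y]$ denotes concatenation. Both $\tau'$ and the number of rows of $W$ are bounded by a computable function of $m+\tau$.

We let $W$ and $\mathbf d$ depend on $n$, as they do in the treatment of STV in [3]. Neither bribery nor diffusion changes $n$. We use one external result.

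**Lenstra's theorem** ([8], with the running time due to Kannan [4]). *Given a system of linear inequalities with integer coefficients, $q$ variables, and encoding length $L$, one can find an integer solution, or decide that none exists, in time $q^{O(q)}L^{O(1)}$.*

### 5.2 Fixed-Parameter Tractability of BSG

**Theorem 1.** *Let $\mathcal R$ be any ILP-expressible voting rule. Then synchronous $\mathcal R$-BSG and optimistic asynchronous $\mathcal R$-BSG are FPT in the number $m$ of candidates.*

*Proof.* For each set $P$ of pairs of subsets of $[\tau]$, do the following.

1. Find a society $\mathbf s$ with pattern $P$, by applying Lenstra's theorem to (4) together with nonnegativity. If there is none, skip $P$.
2. Compute $H(\mathbf s)$ by running the diffusion on $\mathbf s$. Formally, take the directed graph on the $\tau^\tau$ maps $g\colon[\tau]\to[\tau]$ that has an arc from $g$ to $f\circ g$ for each step map $f$ at $g\mathbf s$. Then $H(\mathbf s)$ consists of the maps $g$ that are reachable from the identity and for which $g\mathbf s$ is stable.
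3. For each $g\in H(\mathbf s)$, apply Lenstra's theorem to the following linear system in the integer variables $\beta$ and $\mathbf y$:

$$\beta\text{ satisfies (3)},\qquad \mathbf x^\beta\text{ satisfies (4)},\qquad W[g\mathbf x^\beta,\mathbf y]\le\mathbf d.\tag{5}$$

Accept if and only if one of the systems (5) has a solution.

Suppose that $(\beta,\mathbf y)$ solves (5). Then $\beta$ is a bribery within the budget and $P(\mathbf x^\beta)=P(\mathbf s)$, so $g\in H(\mathbf x^\beta)$ by Lemma 1. Thus $g\mathbf x^\beta$ is an outcome of $\mathbf x^\beta$, and $p$ wins in it.

Conversely, suppose that $\beta$ is a bribery within the budget and that $p$ wins in $g\mathbf x^\beta$ for some $g\in H(\mathbf x^\beta)$. The iteration with $P=P(\mathbf x^\beta)$ finds some $\mathbf s$, and $g\in H(\mathbf s)$ by Lemma 1. The corresponding system (5) is solved by $\beta$ and a suitable $\mathbf y$.

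The number of iterations, the time spent on steps 1 and 2, and the number of systems (5) are bounded by computable functions of $m$. Each system (5) can be written down in FPT time and has at most $m\tau+\tau'$ variables, so it can be solved in FPT time. ∎

**Corollary 1.** *For any ILP-expressible rule $\mathcal R$, pessimistic asynchronous $\mathcal R$-BSG is FPT in $m$.*

*Proof.* In step 3, solve a single system that contains the last constraint of (5) for all $g\in H(\mathbf s)$, each with its own copy of $\mathbf y$. By Lemma 1, a vector $\beta$ extends to a solution exactly if it is a bribery within the budget, $\mathbf x^\beta$ has pattern $P$, and $p$ wins in every outcome of $\mathbf x^\beta$. The system has at most $m\tau+\tau^\tau\tau'$ variables. ∎

This completes the proof of Theorem 2 and Corollary 1 of [3].

**Remark 1.** Some form of Lenstra's theorem is unavoidable at this level of generality, even without diffusion. Consider a rule that reads $n$ as the binary encoding of a system of at most $m$ inequalities in at most $m$ variables. The first candidate wins if and only if this system has an integer solution, and the other candidates always win. This rule is ILP-expressible. With $b=0$, an FPT algorithm for $\mathcal R$-BSG decides the integer feasibility of such systems in FPT time.

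### 5.3 Running Time

For simplicity we tried all $2^{4^\tau}$ sets $P$, although few of them are patterns. One can enumerate the sample societies instead.

**Proposition 1.** *Every society has the same pattern as some $\mathbf s\in\{0,1,\dots,\tau!\}^\tau$. Consequently, the algorithms above can be implemented with $2^{O(\tau^2\log\tau)}$ calls to Lenstra's algorithm.*

*Proof.* Let $P$ be the pattern of a society. The nonnegative real solutions of (4) form a nonempty polyhedron that contains no line, so it has a vertex $\mathbf z$. This vertex solves a system $M\mathbf z=\mathbf r$, where $M$ is a nonsingular $\tau\times\tau$ matrix and all entries of $M$ and $\mathbf r$ lie in $\{-1,0,1\}$.

By Cramer's rule, $\mathbf s=|\det M|\,\mathbf z$ has integer entries between $0$ and $\tau!$. Since $|\det M|\ge1$, it also satisfies (4). So we may loop over these $(\tau!+1)^\tau$ societies $\mathbf s$, set $P=P(\mathbf s)$, and omit step 1. Each $\mathbf s$ gives at most $\tau^\tau$ systems. ∎

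For a rule without auxiliary variables, such as Borda, each of our programs has at most $m\tau$ variables, in all three variants. The synchronous program of [3], as written, has $\Theta(\tau^3)$ variables, and their pessimistic construction repeats the diffusion constraints for each of the $\tau!$ orders of the types.

## 6 Model Generalizations

### 6.1 Voter Types, Graphs, and Bribery Operations

The proofs used neither the structure of the graph nor the meaning of the types and costs. So we may let the input specify any $\tau$ types, any graph on them, and any set $F$ of allowed moves with nonnegative integer costs $c_{ij}$. The graph may be directed, with $N[v]$ consisting of $v$ and its out-neighbors.

There are then at most $\tau^2$ bribery variables. If $\mathcal R$ is ILP-expressible over these types, Theorem 1 and Corollary 1 hold with the same proofs for the parameter $m+\tau$. We keep this general setting below.

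### 6.2 General Diffusion Processes

Faliszewski et al. also consider processes whose tests are arbitrary integer programs.

**Definition 2** ([3, Definition 2]). Consider a process that runs for $k$ steps and, in each step, sends all voters of each type $i$ to a single type $j$, where $j=i$ means that they stay. It is *ILP-expressible* if there are integer systems such that step $\ell$, applied to a society $\mathbf x$, sends $i$ to $j$ exactly if

$$\exists\text{ an integer vector }\mathbf y\colon\ D_{i,j,\ell}[\mathbf x,\mathbf y]\le\mathbf d_{i,j,\ell}.$$

The dimensions of these systems are bounded by a computable function of $\tau$. As is implicit in [3], the systems are given in the input or are computable in FPT time.

For such a process, $\mathcal R$-BSG asks whether $p$ can be made to win after step $k$. Patterns no longer determine the step maps, but we can guess the maps themselves. The first claim below is Theorem 3 of [3], and the second strengthens it for update rules that do not change over time.

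**Theorem 2.** *If $\mathcal R$ and the diffusion process are ILP-expressible, then $\mathcal R$-BSG is FPT in $m+\tau+k$. If, in addition, the systems in Definition 2 do not depend on $\ell$, then it is FPT in $m+\tau$, with $k$ given in binary.*

*Proof.* Try all $\tau^{\tau k}$ sequences of maps $f_1,\dots,f_k\colon[\tau]\to[\tau]$. Let $g_0$ be the identity and let $g_\ell=f_\ell\circ g_{\ell-1}$. In (5), take $g=g_k$ and replace the pattern constraints by

$$D_{i,f_\ell(i),\ell}\,[g_{\ell-1}\mathbf x^\beta,\mathbf y^{i,\ell}]\le\mathbf d_{i,f_\ell(i),\ell}\qquad\text{for all }i\in[\tau],\ \ell\in[k],\tag{6}$$

where the $\mathbf y^{i,\ell}$ are new integer variables. By induction on $\ell$, system (6) is solvable for a given $\beta$ exactly if the process started at $\mathbf x^\beta$ uses the maps $f_1,\dots,f_k$. In that case it ends at $g_k\mathbf x^\beta$. So a successful bribery exists exactly if one of the programs is feasible, and Lenstra's theorem gives the first claim.

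For the second claim, let $K=\tau^\tau$. If $k\le K$, use the first claim. Otherwise, guess only $f_1,\dots,f_K$ and impose (6) only for $\ell\le K$. Two of the maps $g_0,\dots,g_K$ coincide, say $g_a=g_c$ with $a<c$. If $\mathbf x^\beta$ satisfies these constraints, then the societies after steps $a$ and $c$ are equal. Since the update rule is the same in every step, the process repeats with period $c-a$ from step $a$ on. The society after step $k$ is therefore $g_t\mathbf x^\beta$, where $t=a+((k-a)\bmod(c-a))$, and we take $g=g_t$. ∎

The second claim applies even to processes that oscillate forever, a possibility pointed out in [3].

## 7 Outlook

The tractability of $\mathcal R$-BSG follows from two features of majority diffusion: voters of one type move together, and they decide by comparing group sizes. Two questions remain.

**Dependence on the number of candidates.** Since $\tau=m!$, the bound in Proposition 1 is doubly exponential in $m$. Can Borda-BSG be solved in time $2^{\mathrm{poly}(m)}$ times a polynomial in the input size?

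**Processes that split clusters.** If only a fraction of a cluster changes its mind in a step, then the effect of a run is no longer one of $\tau^\tau$ maps. It would be interesting to know for which such processes the number of steps can still be dropped as a parameter.
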